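\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,fullpage}
\newcommand{\E}{\mathrm{E}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{note}{Note}

\title{Best-Response Denoising with Linearly Many Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sensors placed at random in the $d$-dimensional unit ball, each holding one very noisy label of a halfspace through the origin. They do not know their positions and can talk only to their neighbors. Balcan et al.\ showed that majority dynamics denoises such a network, so that a center can then learn from few queries, provided the number of sensors is exponential in $d$. We show that $O(d)$ sensors suffice for a simple two-action potential game on the same graph, with polynomial dependence on the accuracy and the noise margin. For fixed accuracy and noise, the dynamics succeeds with $N$ sensors of degree $k$ once $k\log(N/k)$ is of order $d$. No protocol of any kind succeeds below this order, and plain majority needs $e^{\Omega(d)}$ sensors. Our guarantees cover position-dependent noise, adversarial update orders, faulty sensors and drifting targets. They rest on showing that a round of best responses carries out a step of margin-based learning on a weight vector that no sensor holds.
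\end{abstract}

\section{Introduction}
Active learning loses much of its power under heavy noise. If labels are wrong with probability $1/2-\gamma$, a learner needs $\Omega(1/\gamma^2)$ queries. Balcan, Berlind, Blum, Cohen, Patnaik and Song \cite{BBB} proposed a way around this when the labels are held by a network of sensors. The sensors first play a consensus game with their neighbors, which removes most of the noise. A distant center then runs a margin-based active learner on their states.

Their analysis needs most neighborhoods to lie entirely on one side of the target. To reach error $\epsilon$ in dimension $d$ it therefore uses $(\sqrt d/\epsilon)^{\Theta(d)}$ sensors, although the center queries only about $d\log(1/\epsilon)$ of them. With subexponentially many sensors the picture behind the analysis disappears. Even nearest neighbors are almost orthogonal, and the target cuts a typical neighborhood almost in half. The question we address is whether best-response dynamics can denoise a network of polynomial size.

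We show that it can, and that it needs no larger a network than any other method. We make two changes to the consensus game. Each neighbor's vote is counted relative to the average opinion around that neighbor, and each sensor has a slight preference for its own reading. Let $N$ be the number of sensors, $k$ the degree, and $\delta$ the failure probability. For a quantity $K=\mathrm{poly}(1/(\gamma\epsilon\delta))$, we prove that the game denoises to error $\epsilon$ whenever
\begin{equation}\label{eq:size}
k\ln(N/k)\ \ge\ Kd\qquad\text{and}\qquad \ln(N/k)\ \le\ d/K .
\end{equation}
Simultaneous updates reach this error in $O(1/(\gamma^2\epsilon))$ rounds and keep it forever. They also tolerate faulty sensors and track a moving target (Theorem \ref{thm:sim}). Asynchronous updates succeed in every order, up to a global sign that the sensors can correct locally (Theorem \ref{thm:async}). The center then learns from $\tilde O(d\log(1/\epsilon))$ queries, whatever the noise rate (Corollary \ref{cor:active}).

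For fixed $\gamma,\epsilon,\delta$, condition \eqref{eq:size} allows $N=O(d)$. It also allows degree $O(d/\log d)$ with $N=d^2$, and constant degree with $N=e^{\Theta(d)}$. This whole tradeoff is optimal, even among protocols with unlimited communication and computation (Theorem \ref{thm:lower}). Plain majority, in contrast, fails for all $N\le e^{cd}$ (Theorem \ref{thm:maj}). The second half of \eqref{eq:size} requires $d=\Omega(K)$. In Appendix \ref{sec:small} we give a multi-hop version of the game for smaller dimensions. Together, the two games denoise with $d\cdot\mathrm{poly}(K)$ sensors for every $d\ge C\log K$.

The reason for these results is that the two phases of \cite{BBB} become the same algorithm in high dimension. The states of the sensors define a weight vector $w$, the sum of their directions signed by their states. The vote that a sensor hears is close to its margin under $w$. Sensors with a large margin follow the vote, and by symmetry they reproduce the direction of $w$. Sensors in a thin band around the current boundary fall back on their readings, and they turn $w$ toward the target. So the network consults noisy labels only near its current boundary, as a margin-based active learner does.

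\subsection{Related Work}
The model is that of \cite{BBB}, whose results apply to more general boundaries than ours. That paper shows that an adversarial update order can drive majority dynamics to a constant state. It asks for a simple rule that is robust to the order, for better local objectives, and for ways to track a changing target. Our results address these three questions in high dimension.

Localizing to a band goes back to \cite{BBZ,ABL}. Under position-dependent (Massart) noise, averaging the labeled examples does not find the target \cite{ABHU}, but localized updates do \cite{YZ}, and approximate stationary points of a ramp loss lie near the target or its negative \cite{DKTZ}. Lemma \ref{lem:step} is a version of the computation in the last two papers. All of these algorithms are centralized and use coordinates.

Best response with a data term is Besag's method of iterated conditional modes \cite{Besag}. Centering a graph is familiar from modularity \cite{Newman}, and Mai and Couillet \cite{MC} showed its importance for semi-supervised learning in high dimension. That kernel matrices become nearly linear in high dimension is due to El Karoui \cite{ElK}. For spherical and Gaussian geometric graphs, spectral methods recover inner products under the first half of \eqref{eq:size} with extra logarithmic factors \cite{LS,FZ}, and Mao and Zhang \cite{MZ} proved a converse by counting entropy. Theorem \ref{thm:lower} adapts their count to labels. Those methods compute a global embedding of the graph. Our contribution is that selfish sensors with one-bit states perform the whole of noise-tolerant learning without any embedding, on networks of optimal size.

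\section{Setup}
There are $N$ sensors at independent uniform positions $x_1,\dots,x_N$ in the unit ball of $\mathbb R^d$. The target is a unit vector $w^*$, and the true label of sensor $i$ is $\sigma_i=\sign(w^*\cdot x_i)$. Its \emph{reading} $y_i\in\{\pm1\}$ is wrong independently with probability $\eta(x_i)\le\eta<1/2$, where the function $\eta(\cdot)$ is arbitrary and unknown. We write $\gamma=1/2-\eta$. Each sensor has a \emph{state} $s_i\in\{\pm1\}$, initially its reading. The \emph{error} of $s$ is the fraction of sensors with $s_i\ne\sigma_i$. The center knows the positions, and the sensors do not.

Two sensors are neighbors, written $i\sim j$, if they are within distance $r\le\sqrt2$. Let $A$ be the adjacency matrix and $D$ the diagonal matrix of degrees. Let $T$ be the inner product of two independent uniform unit vectors, and put
\[
\tau_0=1-r^2/2,\qquad p=\Pr[T\ge\tau_0]\le\tfrac12,\qquad k=Np,\qquad \rho=\E[T\mid T\ge\tau_0].
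\]
Under \eqref{eq:size}, the expected degree is $(1+O(\rho))k$ and $\rho^2=\Theta(\ln(N/k)/d)$; see Lemma \ref{lem:kernel}.

For $f,b\in\mathbb R^N$ we write $\langle f,b\rangle=\frac1N\sum_i f_ib_i$, $\bar f=\langle f,\one\rangle$ and $\|f\|_1=\frac1N\sum_i|f_i|$. For a matrix, $\|Q\|_\square=\max_{\|f\|_\infty\le1}\|Qf\|_1$. The Euclidean norm on $\mathbb R^d$ is $|\cdot|$. The letters $c,C$ denote positive absolute constants that may change from line to line.

\subsection{The stubborn consensus game}
Let $m_j$ be the average state of the neighbors of $j$, or $0$ if it has none. The payoff of sensor $i$ is
\[
s_i\Big(\frac1{\rho k}\sum_{j\sim i}(s_j-m_j)+\lambda y_i\Big),
\]
where $\lambda>0$ is its \emph{stubbornness}. Let $W$ be the symmetric matrix $(A-AD^{-1}A)/(\rho k)$ with its diagonal set to zero. Up to an additive constant, the payoff is $s_i((Ws)_i+\lambda y_i)$. The best response is therefore $\sign((Ws)_i+\lambda y_i)$, with ties broken arbitrarily. A sensor can compute it from the state, local average and degree of each neighbor. When one sensor switches, the potential
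\[
\Phi(s)=\tfrac12\langle s,Ws\rangle+\lambda\langle s,y\rangle
\]
changes by $1/N$ times the change in that sensor's payoff. A state is a \emph{$\xi$-equilibrium} if no sensor can gain more than $\xi$ by switching.

Given $\epsilon,\delta\in(0,1/2]$, we define small numbers $\lambda,\xi,\zeta$ and the quantity $K$ by
\[
\lambda=c_1\gamma\epsilon,\qquad \xi\sqrt{\ln(1/\xi)}=c_2\gamma\lambda,\qquad \zeta=\frac{c_3\,\delta\,\xi^2}{\sqrt{\ln(1/\xi)}},\qquad K=\zeta^{-2}.
\]
Thus $\xi=\tilde\Theta(\gamma^2\epsilon)$ and $K=\tilde O(\gamma^{-8}\epsilon^{-4}\delta^{-2})$. Here $c_1,c_2,c_3$ are sufficiently small absolute constants. The constants $c,C$ in our lemmas do not depend on them.

\subsection{What the network computes}\label{sec:computes}
Let $z_i=\sqrt d\,x_i/|x_i|$, and let $Z$ be the matrix with rows $z_i$. For $f\in\mathbb R^N$ define the weight vector
\[
w(f)=\frac1N\sum_i f_iz_i .
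\]
We use two standard properties of the law of $z$, valid for $d$ larger than an absolute constant.
\begin{itemize}
\item[(F1)] It is rotation invariant and $|z|\le2\sqrt d$. For unit $u$, the variable $u\cdot z$ has density at most $C$, and $\Pr[|u\cdot z|>t]\le2e^{-ct^2}$.
\item[(F2)] For orthonormal $u,v$ and $0<\beta\le c$, we have $c\beta\le\E[\,|v\cdot z|\,\one\{|u\cdot z|\le\beta\}]\le C\beta$.
\end{itemize}
Fix $M=C\sqrt{\ln(1/\xi)}$ so that $\E(|u\cdot z|-M)_+\le\xi^3$. Our first lemma collects uniform convergence bounds.

\begin{lemma}\label{lem:sample}
Suppose $N\ge Kd$ and $e^{-d}\le\delta/4$. With probability at least $1-\delta/2$ the following hold, where $\omega=C\zeta/\delta+2\xi^3$.
\begin{itemize}
\item[(R1)] Every event that restricts $z$ to an intersection of at most four affine halfspaces, and $y$ to a subset of $\{\pm1\}$, has empirical frequency within $\xi$ of its probability.
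\item[(R2)] $\|Zv\|_1\le C|v|$ for all $v$. Hence $|w(f)|\le C\|f\|_\infty$ for all $f$.
\item[(R3)] $|w(\one)|\le\omega$, and $|w(f)|\le M\|f\|_1+\omega$ whenever $\|f\|_\infty\le2$.
\item[(R4)] Let $f_i=f(z_i,y_i)\in[-1,1]$, where $f$ depends only on $y$, on $\sign(w^*\cdot z)$, and on which of three intervals contains $u\cdot z$ for some $u$. Then $|w(f)-\E[fz]|\le CM\xi$.
\end{itemize}
Requiring (R1) and (R4) also for a further fixed target, with fresh readings, adds at most $e^{-d}$ to the failure probability.
\end{lemma}

The second lemma says that the vote a sensor hears is its margin under $w(s)$. It holds for all $2^N$ states at once, so it applies to any trajectory. Let $B=A/k$ and $\kappa=\|B-\frac1N\one\one^\top\|_\square$.

\begin{lemma}\label{lem:network}
Assume \eqref{eq:size}. With probability at least $1-\delta$, (R1)--(R4) hold, $\kappa\le\xi^2$, and
\begin{equation}\label{eq:faithful}
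\|Ws-Zw(s)\|_1\le\xi^2\qquad\text{for every }s\in\{\pm1\}^N .
\end{equation}
\end{lemma}

Both lemmas are proved in Appendix \ref{sec:proofs}. We also record a bound that holds in every graph. Since $(Bs)_i=m_i(B\one)_i$ and $|m_i|\le1$,
\begin{equation}\label{eq:flat}
\|m-\bar s\one\|_1\le\|\one-B\one\|_1+\|Bs-\bar s\one\|_1\le2\kappa .
\end{equation}

\section{Analysis of the dynamics}
\subsection{Best response as a margin-based update}
For a unit vector $u$ and a width $\beta$, label the points of the band $|u\cdot z|\le\beta$ by their readings and all other points by $\sign(u\cdot z)$. By rotation invariance, the expected weight vector of this labeling is
\[
\Psi(u,\beta)=\alpha(\beta)\,u+\E[\,yz\,\one\{|u\cdot z|\le\beta\}],\qquad \alpha(\beta)=\E[\,|u\cdot z|\,\one\{|u\cdot z|>\beta\}].
\]
We first show that this map turns $u$ toward the target, and then that best responses implement it.

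\begin{lemma}\label{lem:step}
There is an absolute constant $c_0>0$ with the following property. Suppose $\beta\le c_0$ and $|w'-\Psi(u,\beta)|\le c_0\gamma\beta$. Let $u'=w'/|w'|$, and let $\theta,\theta'$ be the angles that $u,u'$ make with $w^*$. Then $|w'|\ge c$, $|u'-u|\le C\beta$, and
\begin{equation}\label{eq:cos}
\cos\theta'\ \ge\ \cos\theta+c\gamma\beta\sin\theta-C\beta^2 .
\end{equation}
If also $|u-w^*|\le\sqrt3$, then
\begin{equation}\label{eq:dist}
|u'-w^*|\ \le\ \max\{\,|u-w^*|-c\gamma\beta,\ C\beta/\gamma\,\}.
\end{equation}
\end{lemma}
\begin{proof}
Write $w^*=u\cos\theta+v\sin\theta$ with $v$ a unit vector orthogonal to $u$. Let $\chi$ be the indicator of the band and $G=\E[yz\chi]$. By (F1) and (F2), $|u\cdot G|\le C\beta^2$ and $|G|\le C\beta$. The noise condition gives $\E[y\mid z]\,\sign(w^*\cdot z)\ge2\gamma$, so
\[
w^*\cdot G\ \ge\ 2\gamma\,\E[|w^*\cdot z|\chi]\ \ge\ 2\gamma\sin\theta\;\E[|v\cdot z|\chi]\ \ge\ c\gamma\beta\sin\theta .
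\]
For the middle step, average over the reflection that changes the sign of $u\cdot z$ and use convexity. It follows that $(v\cdot G)\sin\theta\ge c\gamma\beta\sin\theta-C\beta^2$.

By (F1), $c\le\alpha(\beta)\le C$. So for small enough $c_0$ we can write $w'=\alpha'(u+b)$ with $c\le\alpha'\le C$ and $b\perp u$, where
\[
|b|\le C\beta\le1,\qquad (v\cdot b)\sin\theta\ge c\gamma\beta\sin\theta-C\beta^2 .
\]
This gives the first two claims. It also gives \eqref{eq:cos}, because
\[
\cos\theta'=\frac{\cos\theta+(v\cdot b)\sin\theta}{\sqrt{1+|b|^2}}\ge\cos\theta+(v\cdot b)\sin\theta-|b|^2 .
\]
Now let $\Delta=|u-w^*|\le\sqrt3$ and $\Delta'=|u'-w^*|$. Then $\sin\theta\ge\Delta/2$, so \eqref{eq:cos} gives $\Delta'^2\le\Delta^2-c\gamma\beta\Delta+C\beta^2$. If $\Delta$ exceeds a large multiple of $\beta/\gamma$, the last term is at most half the middle one, and $\Delta'\le\Delta-c\gamma\beta/4$. Otherwise $\Delta'\le\Delta+C\beta\le C\beta/\gamma$.
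\end{proof}

Call a state $s'$ a \emph{response} to $s$ if $s'_i((Ws)_i+\lambda y_i)\ge-\xi$ for all but at most $2\xi N$ sensors.

\begin{lemma}\label{lem:response}
Assume (R1)--(R4) and \eqref{eq:faithful}. Let $w=w(s)$, $u=w/|w|$ and $\beta=\lambda/|w|$, and suppose $\beta\le c_0$. If $s'$ is a response to $s$, then $|w(s')-\Psi(u,\beta)|\le c_0\gamma\beta$. Moreover, $s'_i=\sign(u\cdot z_i)$ for all but a $C\beta$ fraction of the sensors.
\end{lemma}
\begin{proof}
Let $\hat s_i=y_i$ if $|u\cdot z_i|\le\beta$, and $\hat s_i=\sign(u\cdot z_i)$ otherwise. This is the sign of $w\cdot z_i+\lambda y_i$ whenever that number is nonzero. So $s'_i=\hat s_i$ unless one of three things happens.
\begin{enumerate}
\item Sensor $i$ is one of the $2\xi N$ exceptions.
\item $|(Ws)_i-w\cdot z_i|>\xi$. By \eqref{eq:faithful}, this holds for at most $\xi N$ sensors.
\item $|w\cdot z_i+\lambda y_i|\le2\xi$. Then $u\cdot z_i$ is within $2\xi/|w|$ of $\pm\beta$. By (F1) and (R1), this holds for at most a $C\xi/|w|+2\xi$ fraction.
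\end{enumerate}
Since $|w|\le C$, we get $\|s'-\hat s\|_1\le C\xi/|w|$. By (R3) and (R4),
\[
|w(s')-\Psi(u,\beta)|\le CM\xi/|w|\le Cc_2\gamma\lambda/|w|\le c_0\gamma\beta .
\]
For the last claim, the band holds at most a $C\beta+\xi$ fraction of the sensors, and $\xi\le C\xi/|w|\le C\beta$.
\end{proof}

In both theorems below, an adversary who sees everything may replace the readings $y$ by any $\tilde y$ that differs from them in at most $\xi N$ places. The sensors then start from $\tilde y$ and use $\tilde y$ in their payoffs. By (R3) and (R4), the initial state has
\begin{equation}\label{eq:start}
w(\tilde y)\cdot w^*\ \ge\ 2\gamma\,\E|w^*\cdot z|-CM\xi\ \ge\ c\gamma .
\end{equation}
Also, by (R1), two halfspaces through the origin at angle $\theta$ disagree on at most a $\theta/\pi+2\xi$ fraction of the sensors.

\subsection{Simultaneous updates}
\begin{theorem}\label{thm:sim}
Assume \eqref{eq:size}. There is $t_0=O(1/(\gamma^2\epsilon))$ such that, with probability at least $1-\delta$, simultaneous best-response dynamics has error at most $\epsilon$ at every round $t\ge t_0$. This holds even if an adversary corrupts $\xi N$ readings and overwrites $\xi N$ states after each round.

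Suppose instead that the target follows a path $w^*_t$, fixed in advance, with $|w^*_{t+1}-w^*_t|\le c\gamma\lambda$, and that the sensors take fresh readings in each round. Then for any $t_1$, with probability at least $1-\delta-t_1e^{-d}$, the error relative to the current target is at most $\epsilon$ for all $t_0\le t\le t_1$.
\end{theorem}
\begin{proof}
We treat both cases together. Work on the event of Lemma \ref{lem:network}, with (R1) and (R4) holding for each set of readings. Let $s^t$ be the state at round $t$, define $u_t,\beta_t$ from $w(s^t)$ as in Lemma \ref{lem:response}, and put $\Delta_t=|u_t-w_t^*|$. Each $s^{t+1}$ is a response to $s^t$, with the corrupted and overwritten sensors as exceptions.

By \eqref{eq:start}, $\Delta_0\le\sqrt2$ and $\beta_0\le Cc_1\epsilon$. Lemmas \ref{lem:step} and \ref{lem:response} give $|w(s^1)|\ge c$ and $\Delta_1\le\sqrt3$. By induction, the same lemmas give $\beta_t=\Theta(\lambda)$ and $\Delta_t\le\sqrt3$ for all $t\ge1$, together with
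\[
\Delta_{t+1}\le\max\{\Delta_t-c\gamma\lambda,\ C\lambda/\gamma\}+|w^*_{t+1}-w^*_t| .
\]
Choose the constant in the drift bound to be half the constant $c$ here. Then $\Delta_t\le C\lambda/\gamma=Cc_1\epsilon$ for all $t\ge C/(\gamma\lambda)$. By Lemma \ref{lem:response}, the error of $s^{t+1}$ is then at most $C(\lambda+\Delta_t+\xi)\le\epsilon$.
\end{proof}

\subsection{Updates in arbitrary order}
An adversarial order can turn $w(s)$ away from the target, so we cannot follow the trajectory as above. Instead we use the potential to show that $w(s)$ never becomes short. This is what rules out the constant states. Inequality \eqref{eq:cos} then leaves only two directions in which the dynamics can stop.

\begin{theorem}\label{thm:async}
Assume \eqref{eq:size}. With probability at least $1-\delta$, the following holds for every corruption of at most $\xi N$ readings and every sequence of payoff-improving switches that starts from the readings. The sequence is finite, and at most $O(N/\xi)$ of its switches gain more than $\xi$. Every $\xi$-equilibrium that it visits differs from $\sigma$ or from $-\sigma$ on at most $\epsilon N$ sensors.
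\end{theorem}

In particular, this applies to every Nash equilibrium that best responses can reach. If sensors switch only to gain more than $\xi$, they stop after $\tilde O(1/(\gamma^2\epsilon))$ switches each on average.

\begin{proof}
By \eqref{eq:faithful}, $\Phi(s)$ is within $\xi^2/2$ of $\frac12|w(s)|^2+\lambda\langle s,\tilde y\rangle$. So $|\Phi|\le C$. Since $\Phi$ increases with each switch, the claims about the number of switches follow.

The term $\langle s,\tilde y\rangle$ is largest at the initial state. Hence every visited state $s$ satisfies
\[
|w(s)|^2\ \ge\ |w(\tilde y)|^2-2\xi^2\ \ge\ c\gamma^2
\]
by \eqref{eq:start}, and so $\beta=\lambda/|w(s)|\le Cc_1\epsilon\le c_0$.

If $s$ is a $\xi$-equilibrium, it is a response to itself. By Lemma \ref{lem:response}, we may apply Lemma \ref{lem:step} with $w'=w(s)$ and $\theta'=\theta$. Its first conclusion improves our bound to $|w(s)|\ge c$, so $\beta\le C\lambda$. Then \eqref{eq:cos} gives $\sin\theta\le C\lambda/\gamma=Cc_1\epsilon$. By Lemma \ref{lem:response}, $s$ differs from one of $\pm\sigma$ on at most a $C(\lambda+\sin\theta+\xi)\le\epsilon$ fraction of the sensors.
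\end{proof}

\begin{note}\label{note:sign}\rm
One more exchange fixes the sign. Take $\epsilon\le\gamma/4$, and let sensor $i$ report $s_i\cdot\sign(\sum_{j\sim i}s_j\tilde y_j)$. If $s$ is close to $\pm\sigma$, then $\pm\langle s,\tilde y\rangle\ge2\gamma-2\epsilon-C\xi\ge\gamma$ by (R1). By the definition of $\kappa$, the local sum has the sign of $\langle s,\tilde y\rangle$ at all but a $\kappa/\gamma\le\epsilon$ fraction of the sensors. So the reports have error at most $2\epsilon$.
\end{note}

\subsection{Negative results for smaller networks and for plain majority}
We now show that the order $k\ln(N/k)=\Omega(d)$ is necessary, even if the graph is designed with knowledge of the positions and the sensors pool all their information. Let $h$ be the binary entropy in nats.

\begin{theorem}\label{thm:lower}
Let each reading be wrong with probability exactly $\eta$. Let $A$ be any graph generated from the positions, with expected average degree at most $k\le N$. For every procedure that outputs labels from $(A,y)$, there is a target on which its expected error $\epsilon$ satisfies
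\[
k\ln(eN/k)\ \ge\ 2d\,\big(h(\eta)-h(\epsilon)\big).
\]
In particular, halving a fixed noise rate requires $N=\Omega(d)$.
\end{theorem}
\begin{proof}
Subadditivity and concavity of entropy, with $h(q)\le q\ln(e/q)$, give $H(A)\le\frac{Nk}2\ln(eN/k)$. Let $\sigma^{(j)}$ be the true labels when the target is the $j$th coordinate vector. The vectors $\sigma^{(1)},\dots,\sigma^{(d)}$ are independent and uniform on $\{\pm1\}^N$. Hence $\sum_jI(\sigma^{(j)};A)\le H(A)$, and some $\sigma=\sigma^{(j)}$ has $I(\sigma;A)\le H(A)/d$.

For this target, $y$ and $A$ are independent given $\sigma$, so $I(\sigma;A\mid y)\le I(\sigma;A)$. Fano's inequality for each sensor and concavity now give
\[
Nh(\epsilon)\ge H(\sigma\mid A,y)=H(\sigma\mid y)-I(\sigma;A\mid y)\ge Nh(\eta)-H(A)/d .
\]
The last claim follows from $k\ln(eN/k)\le N$.
\end{proof}

Next we show that an exponential network is unavoidable for the original dynamics of \cite{BBB}.

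\begin{theorem}\label{thm:maj}
For each $\eta\in(0,1/2)$ there is $c_\eta>0$ with the following property. If $2\le N\le e^{c_\eta d}$ and $r\le\sqrt2$, then for some noise function bounded by $\eta$, simultaneous majority dynamics has expected error at least $\eta/2$ after every round.
\end{theorem}
\begin{proof}
Let $k_0$ be a large multiple of $1/\eta^2$, and first suppose $k\ge k_0$. Then $\ln(1/p)\le c_\eta d$, and Lemmas \ref{lem:kernel} and \ref{lem:cut} below give $\E\kappa\le C(\sqrt{c_\eta}+k_0^{-1/2})$. Flip the positive labels at rate $\eta$ and leave the negative ones alone, so that $\E\bar y=-\eta$. For large $k_0$ and small $c_\eta$, with probability $0.9$ we have $\bar y\le-\eta/2$ and $\kappa\le\eta/40$.

On this event, \eqref{eq:flat} shows that if $\bar s\le-\eta/2$, then at most a tenth of the sensors have $m_i\ge0$. So at most a tenth are positive after the first round, and by induction after every round. The expected error is at least $1/2-0.1-0.1>\eta/2$.

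Now suppose $k<k_0$. The expected degree is at most $2k_0$. This is trivial if $N\le2k_0$, and otherwise follows from Lemma \ref{lem:kernel} after enlarging $r$ until $k=k_0$. Use uniform noise of rate $\eta$. By symmetry the expected error $\epsilon$ does not depend on the target, so Theorem \ref{thm:lower} gives $h(\epsilon)\ge h(\eta)-3k_0c_\eta\ge h(\eta/2)$ for small $c_\eta$.
\end{proof}

\section{Query efficient learning from the denoised network}
With only $O(d)$ sensors, whose states depend on all the positions, the center cannot treat its queries as fresh examples. We therefore analyze a learner directly on the given pool. It runs the map $\Psi$ itself, with a shrinking band.

\begin{corollary}\label{cor:active}
Let $\epsilon'\le1/4$, and assume \eqref{eq:size} with $\epsilon$ a sufficiently small constant times $\gamma\epsilon'^2$. Denoise by Theorem \ref{thm:sim}, or by Theorem \ref{thm:async} and Note \ref{note:sign}. With probability at least $1-2\delta$, the center finds in polynomial time a halfspace of error at most $\epsilon'$, using
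\[
O\big(d\,\log(1/\epsilon')\,\log(\log(1/\epsilon')/\delta)\big)
\]
one-bit queries.
\end{corollary}
\begin{proof}
The reported labels $\ell$ have error at most $2\epsilon$. Let $\chi$ be the indicator of a band $|u\cdot z|\le\beta$ with $\beta\ge\xi$. By (R3) and (R4),
\[
\big|w(\ell\chi)-\E[\sign(w^*\cdot z)\,z\chi]\big|\le CM\epsilon=O(\sqrt\epsilon),
\]
where we used $\gamma\ge\epsilon$ to bound $M$. The center estimates $w(\ell\chi)$ by querying $n$ random sensors in the band and multiplying the average of $\ell_iz_i$ by $\bar\chi\le C\beta$. By a second moment bound and the bounded differences inequality \cite{BLM}, the estimate is off by at most $C\beta\sqrt{d\ln(2/\delta')/n}$ with probability $1-\delta'$.

Take $n=O(d\log(1/\delta'))$, and suppose $\beta$ is at least a large multiple of $\sqrt\epsilon$. Adding $\alpha(\beta)u$ to the estimate then gives a vector $w'$ that satisfies the hypothesis of Lemma \ref{lem:step} for noiseless labels, that is, with $\gamma=1/2$.

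The same estimate without a band approximates $w(\ell)$, and $w(\ell)\cdot w^*\ge c$. This gives an initial unit vector $u$ with $|u-w^*|\le\sqrt2$. Whenever $|u-w^*|\le\Delta\le\sqrt2$, the center takes $\beta=c_4\Delta$ for a small constant $c_4$. By \eqref{eq:dist}, the new vector is within $(1-cc_4)\Delta$ of $w^*$. After $O(\log(1/\epsilon'))$ steps the distance, and hence the error, is at most $\epsilon'$. Every width used is at least $c_4\epsilon'$, which is a large multiple of $\sqrt\epsilon$. Finally, take $\delta'$ to be $\delta$ divided by the number of estimates.
\end{proof}

\section{Discussion}
Best-response denoising does not need neighborhoods that are nearly pure. A faint correlation between neighbors is enough, because the game accumulates it into a shared hypothesis and then tests that hypothesis near its boundary. For fixed accuracy and noise, the network this requires matches the information-theoretic limit up to a constant factor.

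Several questions remain. We have not optimized $K$, and our lower bound does not match its dependence on $\gamma$ and $\epsilon$. Theorem \ref{thm:lower} concerns the error of the network and is not a lower bound on the center's queries. We do not improve on \cite{BBB} when $d=O(\log K)$. Finally, the argument uses rotation invariance and a boundary through the origin, since these make the sensors outside the band neutral. It would be interesting to find an equally simple game for log-concave placements or for more general boundaries.

\appendix
\section{Additional Proofs}\label{sec:proofs}
We use symmetrization and contraction in the following form \cite{LT}. Let $X_i$ be i.i.d., let $\varepsilon_i$ be independent random signs, and let $\psi$ be $1$-Lipschitz with $\psi(0)=0$. Then for any class of functions $f$,
\begin{equation}\label{eq:contract}
\E\sup_f\Big|\sum_i\big(\psi(f(X_i))-\E\psi(f(X_i))\big)\Big|\le4\,\E\sup_f\Big|\sum_i\varepsilon_if(X_i)\Big| .
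\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:sample}]
The events in (R1) form a class of VC dimension $O(d)$. So with probability $1-e^{-d}$, all their frequencies are accurate to $C\sqrt{d/N}\le C\zeta\le\xi$ \cite{BLM}.

Apply \eqref{eq:contract} to the functions $z\mapsto v\cdot z$ with $|v|=1$, once with $\psi(t)=|t|$ and once with $\psi(t)=(|t|-M)_+$. The right side is at most $8\sqrt{dN}\le8\zeta N$. Also $\E|w(\one)|\le2\zeta$. By Markov's inequality, with probability $1-\delta/4$ we have $|w(\one)|\le\omega$ and, for all unit $v$,
\[
\|Zv\|_1\le C,\qquad \frac1N\sum_i(|v\cdot z_i|-M)_+\le\omega/2 .
\]
This event depends only on the positions. It gives (R2). It gives (R3) because $|f_i|\,|v\cdot z_i|\le M|f_i|+2(|v\cdot z_i|-M)_+$.

For (R4), clip $v\cdot z$ to $[-M,M]$. This changes the empirical and the true mean of $f\,(v\cdot z)$ by at most $\omega\le\xi$ each. The clipped value equals $\int_0^M(\one\{v\cdot z>t\}-\one\{v\cdot z<-t\})\,dt$. Apply (R1) for each $t$ on each of the at most twelve cells on which $f$ is constant, and integrate.
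\end{proof}

We prove Lemma \ref{lem:network} in three steps. We expand the adjacency kernel to first order, transfer the expansion to the sample, and check that subtracting $m$ leaves only the linear term. Let $\mathcal B(x,x')=\one\{|x-x'|\le r\}/p$. We identify a kernel with its integral operator on $L^2$ of the uniform distribution on the ball. Let $L=-d\ln|x|$, which is a standard exponential variable.

\begin{lemma}\label{lem:kernel}
Suppose $\ln(1/p)\le cd$ for a sufficiently small $c$. Then $d\rho^2=\Theta(\ln(1/p))$ and
\[
\mathcal B(x,x')=1+a(x)+a(x')+\rho\,z\cdot z'+R(x,x'),
\]
where $a$ is radial, $0\le a(x)\le\rho L$, $\|R\|_{\op}\le C\rho^2$, and $\E R^2\le C/p$.
\end{lemma}
\begin{proof}
The density of $T$ is $\phi(t)=\phi(0)(1-t^2)^{(d-3)/2}$, with $\phi(0)=\Theta(\sqrt d)$. Put $p_j(t)=\E[T^j\one\{T\ge t\}]$. Direct integration, and integration by parts, give for $|t|\le1$
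\begin{equation}\label{eq:moments}
p_1(t)=\frac{(1-t^2)\phi(t)}{d-1},\qquad p_2(t)\le t\,p_1(t)+\frac{p_0(t)}{d-1}.
\end{equation}
We have $\rho\ge\max\{\tau_0,\E|T|\}$ and $\rho^2\le p_2(\tau_0)/p\le\tau_0\rho+1/(d-1)$. Hence $\rho=\Theta(\tau_0+d^{-1/2})$. The cap bound $p\le e^{-d\tau_0^2/2}$, together with $p\le1/2$, gives $d\rho^2\le C\ln(1/p)$. In particular $\rho$ is small. Conversely, $p=p_1(\tau_0)/\rho\ge ce^{-d\tau_0^2}/(\rho\sqrt d)$, so $\ln(1/p)\le Cd\rho^2$.

Define $a(x)=(1-\tau_0)\phi(\tau_0)L/(dp)$. By \eqref{eq:moments}, $\phi(\tau_0)=p\rho(d-1)/(1-\tau_0^2)$, so $a(x)\le\rho L$.

Now fix the two radii and let $S=L+L'$. The points are adjacent exactly when the inner product of their directions is at least
\begin{equation}\label{eq:tau}
\tau=\cosh\big((L-L')/d\big)-(1-\tau_0)e^{S/d}.
\end{equation}
By the Funk--Hecke formula \cite{AH}, the kernel $\one\{T\ge\tau\}$ acts on spherical harmonics of degree $j$ as multiplication by $\E[P_j(T)\one\{T\ge\tau\}]$. Here $P_j(t)=\E(t+\mathrm i\sqrt{1-t^2}\,V)^j$, where $V$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. So $P_0=1$, $P_1(t)=t$, and $|P_j(t)|\le t^2+1/(d-1)$ for $j\ge2$. The projection onto degree one has kernel $z\cdot z'$. Thus, at these radii, the operator norm of $R$ on the sphere is at most the largest of
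\begin{equation}\label{eq:three}
\Big|\frac{p_0(\tau)}p-1-a(x)-a(x')\Big|,\qquad\Big|\frac{p_1(\tau)}p-\rho\Big|,\qquad\frac1p\Big(p_2(\tau)+\frac{p_0(\tau)}{d-1}\Big).
\end{equation}

Suppose $S\le d/10$. Then $\tau-\tau_0=-(1-\tau_0)S/d+O(S^2/d^2)$ and $|\tau-\tau_0|\le2S/d$. For $t$ between $\tau_0$ and $\tau$ we have
\[
|t|\le\min\{\tfrac12,\,C\rho(1+S)\},\qquad\phi(t)\le Cpd\rho\,e^{4\rho S},\qquad|\phi'(t)|\le2d|t|\phi(t).
\]
The middle bound holds because $\ln\phi$ is concave and its slope at $\tau_0$ is at most $2d\rho$ in absolute value. We claim that all three terms of \eqref{eq:three} are at most $C\rho^2(1+S)^3e^{4\rho S}$. For the first, use Taylor's formula with $p_0'=-\phi$; the part linear in $S$ is exactly $a(x)+a(x')$. For the second, use $p_1'=-t\phi$. The third follows from the first two, from \eqref{eq:moments}, and from $1/d\le C\rho^2$.

If $S>d/10$, the norm is at most $3/p+S$. Since $1/p\le e^{Cd\rho^2}$, this range contributes at most $Ce^{-d/40}\le C\rho^4$ to its mean square. By Cauchy--Schwarz, $\|R\|_{\op}$ is at most the root mean square over the radii of the norm at fixed radii. So $\|R\|_{\op}\le C\rho^2$.

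Finally, $\E\mathcal B=1+O(\rho)$, so $\E\mathcal B^2\le C/p$. Also $\E(\rho z\cdot z')^2=d\rho^2\le C/p$. These give $\E R^2\le C/p$.
\end{proof}

The next lemma is a kernel version of the cut norm estimate of Rudelson and Vershynin \cite{RV}, and we follow their method. It loses no logarithm and applies even at constant degree.

\begin{lemma}\label{lem:cut}
Let $R$ be a symmetric kernel, and let $R_N$ be the matrix with zero diagonal and other entries $R(x_i,x_j)/N$. Then $\E\|R_N\|_\square\le4\|R\|_{\op}+32\sqrt{\E R^2/N}$.
\end{lemma}
\begin{proof}
Let $I$ be a uniformly random set of sensors. Each ordered pair of distinct sensors lies in $I\times I^c$ with probability $1/4$, so
\[
N^2\|R_N\|_\square\le4\,\E_I\max_{b\in\{\pm1\}^N}\sum_{i\in I}|R_b(x_i)|,\qquad R_b(x)=\sum_{j\notin I}b_jR(x,x_j).
\]
Fix $I$. Applying \eqref{eq:contract} conditionally on the positions outside $I$ gives
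\[
\E\max_b\sum_{i\in I}|R_b(x_i)|\le N\,\E\max_b\E_x|R_b(x)|+4\sum_{j\notin I}\E\Big|\sum_{i\in I}\varepsilon_iR(x_i,x_j)\Big| .
\]
The last term is at most $4N\sqrt{N\E R^2}$. By duality, $\max_b\E_x|R_b(x)|=\sup_{|f|\le1}\sum_{j\notin I}|(Rf)(x_j)|$. By \eqref{eq:contract} again, the expectation of this is at most
\[
N\|R\|_{\op}+4\,\E\,\E_x\Big|\sum_{j\notin I}\varepsilon_jR(x,x_j)\Big|\le N\|R\|_{\op}+4\sqrt{N\E R^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:network}]
By \eqref{eq:size} and Lemma \ref{lem:kernel}, we have $\rho\le C\zeta$, $k^{-1/2}\le C\rho\zeta$, $N\ge Kd$ and $d\ge K\ln2$. So Lemma \ref{lem:sample} applies. With $a_i=a(x_i)$, write
\[
B_{ij}=\tfrac1N(1+a_i+a_j+\rho\,z_i\cdot z_j)+\mathcal E_{ij}.
\]
Off the diagonal $\mathcal E$ equals $R_N$, and its diagonal entries are $-(1+2a_i+\rho d)/N$. By Lemmas \ref{lem:kernel} and \ref{lem:cut},
\[
\E\|\mathcal E\|_\square\le C(\rho^2+k^{-1/2}+\rho d/N)\le C\rho\zeta .
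\]
By the inequalities of Markov and Chebyshev, with probability $1-\delta/2$ we have $\|\mathcal E\|_\square\le C\rho\zeta/\delta$ and $\|a\|_1\le2\rho$. Assume this and (R1)--(R4). Then (R2) gives $\kappa\le C\rho\le\xi^2$.

Fix any state $s$ and put $b=s-m$, so that $\|b\|_\infty\le2$. By \eqref{eq:flat}, $|\bar b|\le C\rho$. By \eqref{eq:flat} and (R3), $|w(m)|\le CM\rho+2\omega$. Now
\[
Bb=(\bar b+\langle a,b\rangle)\one+\rho Zw(s)+e,\qquad\text{where }\ e=\bar b\,a-\rho Zw(m)+\mathcal Eb .
\]
The bounds above give $\|e\|_1\le C\rho(M\zeta/\delta+\omega)$.

The vector $Bb$ has mean zero, because $\sum_jD_{jj}m_j=\sum_iD_{ii}s_i$. The mean of $Zw(s)$ is $w(\one)\cdot w(s)=O(\omega)$. So the coefficient of $\one$ is at most $\|e\|_1+C\rho\omega$ in absolute value.

Finally, $Ws$ differs from $Bb/\rho$ only through the diagonal of $AD^{-1}A/(\rho k)$. Its entries are nonnegative, with average at most $1/(\rho k)\le C\zeta$. Altogether,
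\[
\|Ws-Zw(s)\|_1\le C(M\zeta/\delta+\omega)\le C(c_3+\xi)\xi^2\le\xi^2 .\qedhere
\]
\end{proof}

\section{Smaller Dimensions and Multi-Hop Dynamics}\label{sec:small}
When $d<K$, the nonlinear part of the kernel is no longer negligible. Repeating the local summation suppresses it.

\begin{theorem}\label{thm:small}
Let $r=\sqrt2$, $d\ge C\ln K$ and $N\ge(dK)^C$. There is a polynomial $F$ of degree $O(\log K)$, depending only on $d$ and $K$, such that the conclusions of Theorems \ref{thm:sim} and \ref{thm:async} hold for the game with payoffs $s_i((F(B)s)_i+\lambda y_i)$.
\end{theorem}

For $d\ge K$, condition \eqref{eq:size} holds with $r=\sqrt2$ and $N\ge3Kd$. So $d\cdot\mathrm{poly}(K)$ sensors suffice in every dimension $d\ge C\ln K$.

\begin{proof}
Let $W$ be the off-diagonal part of $F(B)$. The proofs of Lemma \ref{lem:sample} and of Theorems \ref{thm:sim} and \ref{thm:async} work for any features that are positive multiples of the positions and satisfy (F1) and (F2). They use only the symmetry of $W$, its zero diagonal, and \eqref{eq:faithful}. So it suffices to construct such features and prove \eqref{eq:faithful} with probability $1-\delta/2$.

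\emph{The spectrum.} Here $p=1/2$ and $\rho=\Theta(d^{-1/2})$. By Lemma \ref{lem:kernel}, $\mathcal B$ is within $C\rho^2$ in operator norm of the kernel $(1+a(x))(1+a(x'))+\rho z\cdot z'$. By Weyl's inequality, $\mathcal B$ has one eigenvalue $\Lambda_0=1+O(\rho)$ and $d$ eigenvalues $\rho+O(\rho^2)$, and all the others are $O(\rho^2)$.

For radial $g$, the operator maps $g(x)(v\cdot z)$ to $(Qg)(x)(v\cdot z)$. Here $Q$ has the kernel $\rho(1-\tau^2)_+^{(d-1)/2}$, by \eqref{eq:moments}, with $\tau$ as in \eqref{eq:tau}. This kernel takes values in $[0,\rho]$, and its mean is $\rho+O(\rho^2)$. So the top eigenvalue $\Lambda_1$ of $Q$ is $\rho+O(\rho^2)$, and it has an eigenfunction $g\ge0$ with $\E g^2=1$. The $d$ middle eigenvalues of $\mathcal B$ thus all equal $\Lambda_1$, and the projection onto their eigenspace has kernel $g(x)g(x')\,z\cdot z'$.

\emph{The features.} We have $g=Qg/\Lambda_1\le1+C\rho$. Since $\E g^2=1$, it follows that $\Pr[g<1/2]\le C\rho$. So with probability at least $1/2$, a point $x'$ has both $L'\le1$ and $g(x')\ge1/2$. For such $x'$ and for $L\le d/20$, we have $|\tau|\le2(L+1)/d$, and the kernel of $Q$ is at least $\rho e^{-(L+1)/2}$. Hence $g(x)\ge ce^{-L/2}$ whenever $L\le d/20$.

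Let $\tilde g=g$ on this range and $\tilde g=1$ elsewhere, and put $\tilde z=\tilde g(x)z$. Then $0<\tilde g\le2$ and $\E[1/\tilde g]\le C$. Conditioning on $|x|$ shows that $\tilde z$ satisfies (F1) and (F2).

\emph{The polynomial.} Let
\[
F(t)=\Big(\frac{t(\Lambda_0-t)}{\Lambda_1(\Lambda_0-\Lambda_1)}\Big)^n .
\]
Then $F(\Lambda_0)=0$ and $F(\Lambda_1)=1$. The remaining eigenvalues satisfy $|F(\Lambda)|\le C(C\rho)^{n-2}|\Lambda|$ and $\sum\Lambda^2\le4$. Take the least $n\ge2$ with $(C\rho)^{n-2}\le\zeta$. Then the kernel of $F(\mathcal B)$ is within $C\zeta+Cde^{-d/20}\le C\zeta$ of $\tilde z\cdot\tilde z'$ in $L^1$. Since $C\rho\le\sqrt\rho$, we have $n=O(\log K)$ and $\rho^{-n}\le(dK)^{O(1)}$. So the absolute values of the coefficients of $F$ sum to at most $(dK)^{O(1)}$.

\emph{The sample.} For $1\le l\le2n$, the number $N(B^l)_{12}$ is an average of $N^{l-1}$ terms in $[0,2^l]$, one for each choice of intermediate sensors. Condition on $x_1,x_2$. The terms with distinct indices have mean $\mathcal B^l(x_1,x_2)$, and they make up all but an $O(l^2/N)$ fraction. Likewise, all but an $O(l^2/N)$ fraction of the pairs of terms are independent. Hence $\E|N(B^l)_{12}-\mathcal B^l(x_1,x_2)|\le C2^ll/\sqrt N$. For $N\ge(dK)^C$ this gives
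\[
\E\Big\|W-\frac1N\tilde Z\tilde Z^\top\Big\|_\square\le\E|NW_{12}-\tilde z_1\cdot\tilde z_2|+\frac{4d}N\le C\zeta .
\]
By Markov's inequality, the norm is at most $C\zeta/\delta\le\xi^2$ with probability $1-\delta/2$, which is \eqref{eq:faithful}.
\end{proof}

\end{document}
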